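# Restoring Stability of Error Bounds for Convex Inequality Constraint Systems by a Common Linear Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao showed that stability of error bounds for a convex constraint system can be tested by adding the same linear function to every constraint. We ask whether such a perturbation can also restore a good error bound. Consider a consistent linear matrix inequality of order $n$ (with $d=1$), or a consistent system of $n$ convex polynomial inequalities of degree at most $d$, whose linear part is bounded by $L$. We prove that a common linear perturbation of norm at most $\varepsilon\le L$ produces a stable global error bound with modulus $O\big(\frac n\varepsilon\log\frac{2ndL}{\varepsilon}\big)$. No constraint qualification is assumed. The estimate is independent of the number of variables, the constant terms and the nonlinear coefficients. For matrix inequalities it is optimal, logarithm included, when $L/\varepsilon$ lies between a polynomial and a double exponential in $n$. For general Lipschitz convex functions there is no estimate in terms of $L$ and $\varepsilon$, even in one variable.

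## 1. Introduction

The aim of this paper is to determine how good a global error bound can be obtained by adding one small linear function to all constraints of a convex system. The subject begins with Hoffman [9], who bounded the distance to the solution set of a consistent linear system by a constant times the residual. That constant can be arbitrarily large, even for two inequalities with unit normals. Linear matrix inequalities and convex polynomial systems may admit no such constant at all. For them, the available results assume a constraint qualification or give Hölder-type bounds; see Robinson [17], Sturm [19], Ngai [14] and, recently, Nishijima, Li and Lourenço [16].

The effect of data perturbations was studied by Luo and Tseng [13], Deng [7], and Azé and Corvellec [1]. Ngai, Kruger and Théra [11, 15] characterized stability of error bounds by subdifferentials. Kruger, López and Théra [10] estimated the size of the smallest perturbation that destroys an error bound. Wei, Théra and Yao [21, 22] characterized stability by minima of directional derivatives over the unit sphere. They also showed that, for a system $f_i(x)\le0$ $(i\in I)$, it suffices to examine the systems

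$$f_i(x)+\langle u,x-\bar x\rangle\le 0\quad(i\in I),\qquad \|u\|\le\varepsilon, \tag{1}$$

in which $u$ does not depend on $i$. These results concern the worst member of the family (1). We ask about the best one:

> *Starting from an arbitrary consistent system, how small can the global error bound modulus of (1) be made by a suitable choice of $u$?*

To our knowledge this question has not been studied. For linear matrix inequalities of order $n$ and for systems of $n$ convex polynomial inequalities, some $u$ gives a stable error bound with modulus at most

$$1536\,\frac n\varepsilon\,\log_2\frac{2ndL}{\varepsilon}.$$

Most $u$ do nearly as well, up to a factor involving the dimension (Theorem 9). For matrix inequalities we prove a matching lower bound when $n^C\le L/\varepsilon\le 2^{2^{n/C}}$, where $C$ is an absolute constant. We also prove a slightly weaker lower bound for linear systems (Theorem 11). The factor $n$ is needed even in one variable (Proposition 6).

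The closest earlier estimates that we know come from the smoothed analysis of condition numbers of linear programs, by Dunagan, Spielman and Teng [8] and by Bürgisser and Amelunxen [4]. There the constraints are perturbed independently, and right-hand sides, when present, are perturbed too and enter the normalization. In (1) a single vector is available, and the values $f_i(\bar x)$, which may have arbitrarily different sizes, do not change. Our question is also similar in spirit to that of Davies [5] on perturbing a matrix so that it becomes well diagonalizable.

Section 2 fixes notation. Section 3 reduces the question for a single convex inequality to counting certain distance scales. Section 4 carries out the count for constraint systems and proves the lower bounds. Section 5 concludes.

## 2. Preliminaries

The space $\mathbb R^m$ carries the Euclidean norm, and $\mathbf B^m$ is its closed unit ball. Symmetric matrices carry the spectral norm. We write $\log$ for $\log_2$ and $\operatorname{Lip}$ for the Lipschitz constant. All convex functions are finite-valued. For a convex $f:\mathbb R^m\to\mathbb R$, put $S_f:=\{x:f(x)\le0\}$ and

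$$\tau_{\min}(f):=\inf\{\tau>0:\operatorname{dist}(x,S_f)\le\tau[f(x)]_+\ \text{for all }x\in\mathbb R^m\}.$$

**Definition 1.** Let $c>0$. The function $f$ is *$c$-stable* if $S_f\neq\emptyset$ and $\tau_{\min}(g)\le c$ for every convex $g$ that agrees with $f$ at some point of $S_f$ and satisfies $\operatorname{Lip}(g-f)\le1/c$.

A $c$-stable function has $\tau_{\min}(f)\le c$. Its global error bound is stable in the sense characterized in [21], with modulus $c$ and perturbation size $1/c$.

Fix a reference point $\bar x\in\mathbb R^m$, not necessarily in $S_f$, and write

$$f_u(x):=f(x)+\langle u,x-\bar x\rangle .$$

For a unit vector $h$ and $0\le\rho<\infty$, set

$$\varphi_\rho(h):=\inf_{t\ge\rho,\ t>0}\frac{f(\bar x+th)}t,\qquad \varphi_\infty(h):=\lim_{t\to\infty}\frac{f(\bar x+th)}t .$$

For $\rho\in[0,\infty]$, define

$$\beta_f(\rho):=\inf_{\|h\|=1}\varphi_\rho(h)\in[-\infty,+\infty].$$

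If $f(\bar x)=0$, then $\beta_f(0)=\inf_{\|h\|=1}f'(\bar x,h)$, the quantity used in [21]. The function $\varphi_\infty$ is the recession function of $f$, and $\beta_f(\infty)=\liminf_{\|x\|\to\infty}f(x)/\|x\|$ by [18, Theorems 3.21 and 3.26]. Thus $\beta_f$ is nondecreasing on $[0,\infty]$, and $\beta_f(\rho)\to\beta_f(\infty)$ as $\rho\to\infty$. Moreover,

$$\beta_{f_u}(\rho)=\inf_{\|h\|=1}\big(\varphi_\rho(h)+\langle u,h\rangle\big). \tag{2}$$

We will use the following estimate of Robinson [17].

**Lemma 2.** *If $g$ is convex, $g(z)=-s<0$ and $S_g\subseteq z+R\mathbf B^m$, then $\tau_{\min}(g)\le R/s$.*

*Proof.* If $g(x)>0$, then $y:=(g(x)z+sx)/(g(x)+s)$ lies in $S_g$, and $x-y=\frac{g(x)}s(y-z)$. ∎

## 3. Restoring Error Bounds for a Single Convex Inequality

In this section we give a condition under which a good perturbation exists, and then show that convexity alone is not enough.

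### 3.1. Existence of Good Linear Perturbations

We translate so that $\bar x=0$, and begin with three sufficient conditions for stability. The argument for the second is classical (cf. [6]).

**Proposition 3.** *Let $S_f\ne\emptyset$ and $\delta>0$. Then $f$ is $(6/\delta)$-stable in each of the following cases:*

*(i) $\beta_f(0)>\delta$;*

*(ii) $\beta_f(\infty)<-\delta$;*

*(iii) $\beta_f(\rho)<-\delta$ and $\beta_f(2\rho)>\delta$ for some $\rho\in(0,\infty)$.*

*Proof.* Let $g$ be convex, with $\operatorname{Lip}(g-f)\le\delta/6$ and $g(\hat x)=f(\hat x)$ for some $\hat x\in S_f$.

(i) Here $S_f=\{0\}$, so $\hat x=0\in S_g$. For $x\neq0$ we have $g(x)\ge\frac56\delta\|x\|\ge\frac56\delta\operatorname{dist}(x,S_g)$.

(ii) Choose a unit vector $h$ with $\varphi_\infty(h)<-\delta$. Then $f(x+th)\le f(x)-\delta t$ for all $x$ and all $t\ge0$. Hence $g(x+th)\le g(x)-\frac56\delta t$, which gives $\tau_{\min}(g)\le 6/(5\delta)$.

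(iii) We have $f(x)>\delta\|x\|$ when $\|x\|\ge2\rho$. Thus $\|\hat x\|<2\rho$, and $g(x)>\delta\|x\|-\frac\delta3\|x\|>0$ when $\|x\|\ge2\rho$. Choose $z$ with $\|z\|\ge\rho$ and $f(z)<-\delta\|z\|$. Both $\hat x$ and $S_g$ lie within distance $\|z\|+2\rho\le3\|z\|$ of $z$. In particular $g(z)<-\delta\|z\|/2$, and Lemma 2 gives $\tau_{\min}(g)\le6/\delta$. ∎

The obstacle to applying (iii) is that $\beta_f$ may grow slowly over very many doublings of $\rho$. The next definition limits the number of doublings that matter.

**Definition 4.** A *window of length* $\ell\in\mathbb N$ is an open interval $(\alpha,2^\ell\alpha)$ with $\alpha>0$. A family of windows is *$\delta$-adapted* to $f$ if, for every interval $[\rho,\rho']\subset(0,\infty)$ that meets no window,

$$f(\rho h)\le0\ \text{ for some unit vector }h\quad\Longrightarrow\quad\beta_f(\rho')\le\delta .$$

**Theorem 5.** *Let $\varepsilon,\delta>0$. Suppose that one family of at most $k$ windows of length $\ell$ is $\delta$-adapted to $f_u$ for all $u\in\varepsilon\mathbf B^m$. Put $J:=k(\ell+1)+2$.*

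*(i) If $S_f\neq\emptyset$ and $2J\delta<\varepsilon$, then $f_u$ is $(6/\delta)$-stable for some $u\in\varepsilon\mathbf B^m$.*

*(ii) For all $u\in\varepsilon\mathbf B^m$ outside a set of relative volume at most $2mJ\delta/\varepsilon$, either $S_{f_u}=\emptyset$ or $f_u$ is $(6/\delta)$-stable.*

*Proof.* Let $T$ consist of $0$, $\infty$ and the points $\alpha,2\alpha,\dots,2^\ell\alpha$ for each window $(\alpha,2^\ell\alpha)$. Then $|T|\le J$.

*Claim. If $\|u\|\le\varepsilon$, $S_{f_u}\ne\emptyset$ and $|\beta_{f_u}(\rho)|>\delta$ for all $\rho\in T$, then $f_u$ is $(6/\delta)$-stable.*

Unless case (i) or (ii) of Proposition 3 applies, there are consecutive points $\rho<\rho'$ of $T$ with $\beta_{f_u}(\rho)<-\delta$ and $\beta_{f_u}(\rho')>\delta$. Choose a finite $\rho''\le\rho'$ with $\beta_{f_u}(\rho'')>\delta$, and choose $z\ne0$ with $\|z\|\ge\rho$ and $f_u(z)<0$. Then $\|z\|<\rho''$. By Definition 4, the interval $[\|z\|,\rho'']\subseteq[\rho,\rho']$ meets a window. Since windows are open and $\rho,\rho'$ are consecutive in $T$, both points lie in one interval $[2^i\alpha,2^{i+1}\alpha]$. So $0<\rho<\rho'\le2\rho$, and Proposition 3(iii) proves the claim.

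(i) Since $2J\delta<\varepsilon$, there is $t\in[0,\varepsilon]$ with $|\beta_f(\rho)-t|>\delta$ for all $\rho\in T$. If $\beta_f(0)>t+\delta$, take $u=0$ and apply Proposition 3(i).

Otherwise, let $\rho_*$ be the largest point of $T$ with $\beta_f(\rho_*)<t-\delta$. Choose a unit vector $h$ with $\varphi_{\rho_*}(h)<t-\delta$, and put $u:=-th$. By (2) and monotonicity, $\beta_{f_u}(\rho)<-\delta$ for $\rho\le\rho_*$. In particular $S_{f_u}\neq\emptyset$. For $\rho\in T$ with $\rho>\rho_*$, (2) gives $\beta_{f_u}(\rho)\ge\beta_f(\rho)-t>\delta$. The claim applies.

(ii) Fix $\rho\in T$ and put $\chi(u):=\beta_{f_u}(\rho)$. By the claim, it suffices to show that $\{|\chi|\le\delta\}$ has relative volume at most $2m\delta/\varepsilon$ in $\varepsilon\mathbf B^m$. As in [4, 8], we use the fact that convex boundaries have small area.

If $\beta_f(\rho)$ is infinite, the set is empty. Otherwise $\chi$ is concave and $1$-Lipschitz. At each $u$, a cluster point of a minimizing sequence in (2) is a supergradient of $\chi$ of norm one. Hence $\|\nabla\chi\|=1$ almost everywhere, and $\{\chi=t\}\cap\varepsilon\mathbf B^m$ lies in the boundary of the convex set $\{\chi\ge t\}\cap\varepsilon\mathbf B^m$. The area of this boundary is at most that of the enclosing sphere, namely $\frac m\varepsilon\operatorname{vol}(\varepsilon\mathbf B^m)$. The coarea formula over $t\in[-\delta,\delta]$ gives the estimate. ∎

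### 3.2. An Obstruction in One Variable

**Proposition 6.** *Let $K\ge3$ be an integer, and let*

$$f(x):=\frac\varepsilon K\max_{k=0,\dots,2K}\big(k|x|-2^k\big),\qquad x\in\mathbb R .$$

*This is a maximum of $4K+1$ affine functions, and $\operatorname{Lip}(f)=2\varepsilon$. For all $\bar x\in S_f=[-2,2]$ and all $|u|\le\varepsilon$, one has $\tau_{\min}(f_u)\ge K/(7\varepsilon)$.*

*Proof.* By scaling and symmetry, assume $\varepsilon=1$ and $u=-\sigma$ with $\sigma\in[0,1]$. Put $j:=\lceil K\sigma\rceil$. Then $j+3\le2K$ and $|K\sigma\bar x|\le2j\le2^j$. For $0\le k\le2K$,

$$Kf_u(2^k)=(k-1-K\sigma)2^k+K\sigma\bar x .$$

Thus $f_u(2^{j+2})>0$ and $Kf_u(2^{j+3})\le25\cdot2^j$. The interval $S_{f_u}$ contains $\bar x$, so it lies to the left of $2^{j+2}$. Testing the error bound at $2^{j+3}$ gives $\tau_{\min}(f_u)\ge4K/25$. ∎

**Remark 7.** The nonlinear perturbation $f+\varepsilon\operatorname{dist}(\cdot,S_f)$ always has modulus at most $1/\varepsilon$, although it does not preserve the form of the constraints. So linear and Lipschitz perturbations, which are equivalent for testing stability by [21], differ by an unbounded factor when used to improve the modulus.

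## 4. Restoring Error Bounds for Semi-infinite Convex Constraint Systems

We consider two classes of systems. Both contain all systems of $n$ linear inequalities whose rows have norm at most $L$.

**(M)** The linear matrix inequality $\mathcal Ax\preceq B$. Here $B$ is symmetric of order $n$, and $\mathcal A$ is a linear map into such matrices with $\|\mathcal Ah\|\le L\|h\|$. This is a semi-infinite system with residual

$$f(x):=\lambda_{\max}(\mathcal Ax-B)=\max_{\|v\|=1}\langle(\mathcal Ax-B)v,v\rangle .$$

For this class we set $d:=1$.

**(P)** The system $f_i(x)\le0$, $i=1,\dots,n$, with residual $f:=\max_if_i$. Here each $f_i$ is a convex polynomial of degree at most $d$, where $d\ge1$, and $\|\nabla f_i(\bar x)\|\le L$.

### 4.1. Upper Estimates

We again translate so that $\bar x=0$. In class (P), write

$$f_i(x)=-b_i+\langle a_i,x\rangle+p_i(x),\qquad p_i(0)=0,\quad\nabla p_i(0)=0 .$$

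Each $p_i$ is convex and nonnegative. By the *linear part* of a system we mean $\mathcal A$, or $(a_1,\dots,a_n)$.

The next proposition shows that only $O(n)$ ranges of distances matter. A related separation of scales underlies the interior point method of Vavasis and Ye [20].

**Proposition 8.** *Let $0<\delta\le L$ and $\Theta:=(24d^2L/\delta)^4$. For each system of class (M) or (P), some family of at most $2n$ windows of length $\lfloor\log\Theta\rfloor+1$ is $\delta$-adapted to $f$. The same family works for every linear part bounded by $L$.*

*Proof.* We define at most $2n$ *exceptional sets* in $(0,\infty)$ without using the linear part. Within each of them the ratio of any two points is at most $\Theta$, so each fits in one window. We then take an interval $[\rho,\rho']$ that avoids these sets and a unit vector $h$ with $f(\rho h)\le0$. It suffices to find a unit vector $h'$ with $f(\rho'h')\le\delta\rho'$.

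**Class (M).** Let $b_1,\dots,b_n$ be the eigenvalues of $B$. The exceptional sets are

$$\{t>0:\ \delta t/4\le|b_i|\le3L^2t/\delta\},\qquad i=1,\dots,n .$$

Each eigenvalue is then *small*, meaning $|b_i|<\delta\rho/4$, or *large*, meaning $|b_i|>3L^2\rho'/\delta$. Put $A:=\mathcal Ah$. Since $-LI\preceq A\preceq B/\rho$, the large eigenvalues are positive.

Decompose a unit vector as $v=v_0+v_1$ along the small and the large eigenspaces of $B$. Then $\langle(A-B/\rho')v_0,v_0\rangle\le\frac\delta2\|v_0\|^2$, and so

$$\langle(A-B/\rho')v,v\rangle\le\frac\delta2\|v_0\|^2+2L\|v_0\|\|v_1\|+\Big(L-\frac{3L^2}\delta\Big)\|v_1\|^2\le\delta .$$

The last step uses $2L\|v_0\|\|v_1\|\le\frac\delta2\|v_0\|^2+\frac{2L^2}\delta\|v_1\|^2$ and $\delta\le L$. Thus $h'=h$ works.

**Class (P).** Put $\omega:=2d^2$ and $\eta:=\delta/(6L)\le1/6$.

*Step 1: a growth estimate.* We show that

$$p_i(tx/\omega)\le t^2p_i(x)\qquad(x\in\mathbb R^m,\ |t|\le1). \tag{3}$$

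The polynomial $P(s):=p_i(sx)$ satisfies $0\le P\le P(1)$ on $[0,1]$. Markov's inequality says that, on polynomials of degree at most $d$, differentiation multiplies the supremum norm on $[0,1]$ by at most $2d^2$. Hence $|P^{(k)}(0)|\le\omega^kP(1)$. As $P(0)=P'(0)=0$, Taylor's formula gives

$$P(t/\omega)\le P(1)\sum_{k\ge2}|t|^k/k!\le t^2P(1).$$

*Step 2: the exceptional sets.* For $t>0$, consider the symmetric convex neighbourhood of the origin

$$E(t):=\{x:\ p_i(\pm tx)\le|b_i|+Lt\ \text{ for all }i\}.$$

For $\lambda\ge1$ we have

$$\lambda^{-1}E(t)\subseteq E(\lambda t)\subseteq E(t),\qquad E(\lambda t)\subseteq\omega\lambda^{-1/2}E(t). \tag{4}$$

The first inclusion is immediate, and the second follows from $p_i(x)\le p_i(\lambda x)/\lambda$. For the third, let $x\in E(\lambda t)$. Then (3) gives

$$p_i(\pm t\sqrt\lambda\,x/\omega)\le\lambda^{-1}p_i(\lambda tx)\le|b_i|+Lt .$$

For $1\le k\le\min\{m,n\}$, define the Bernstein width

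$$w_k(t):=\sup\{r\ge0:\ V\cap r\mathbf B^m\subseteq E(t)\text{ for some subspace }V\text{ of dimension }k\}.$$

Clearly $w_1\ge w_2\ge\cdots$. By (4), each $w_k$ is either identically $+\infty$ or finite and continuous, and $w_k(\lambda t)\le\omega\lambda^{-1/2}w_k(t)$. The exceptional sets are

$$\{t>0:\ \eta Lt\le|b_i|\le2Lt\}\quad(i\le n),\qquad\Big\{t>0:\ \frac\eta{4\omega}\le w_k(t)\le\frac1\eta\Big\}\quad(k\le\min\{m,n\}).$$

The ratios within them are at most $2/\eta$ and $(2\omega/\eta)^4=\Theta$, respectively.

*Step 3: reduction to the linear part.* By continuity, each $w_k$ stays above $1/\eta$ on $[\rho,\rho']$ or stays below $\eta/(4\omega)$ there. Let $k\ge0$ be the number of widths that stay above. Choose a subspace $V$ of dimension $k$ with

$$V\cap\eta^{-1}\mathbf B^m\subseteq E(\rho')\subseteq E(\rho).$$

For a unit vector $h'\in V$, convexity gives $p_i(\rho'h')\le\eta(|b_i|+L\rho')$. Therefore

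$$\frac{f_i(\rho'h')}{\rho'}\le\langle a_i,h'\rangle+\eta L+\frac{\eta|b_i|-b_i}{\rho'}. \tag{5}$$

Also, $f_i(\rho h)\le0$ and $p_i\ge0$ give

$$-L\le\langle a_i,h\rangle\le b_i/\rho. \tag{6}$$

Each index is *small*, meaning $|b_i|<\eta L\rho$, or *large*, meaning $|b_i|>2L\rho'$. For a large index, (6) forces $b_i>0$, so the right side of (5) is at most $(3\eta-1)L<0$. For a small index it is at most $\langle a_i,h'\rangle+3\eta L$. Since $\delta=6\eta L$, it remains to find a unit vector $h'\in V$ with

$$\langle a_i,h'\rangle\le3\eta L\quad\text{for all small }i. \tag{7}$$

*Step 4: the choice of $h'$.* If $k=n$, take $h'\in V$ orthogonal to $a_1,\dots,a_{n-1}$, with its sign chosen so that $\langle a_n,h'\rangle\le0$.

If $k<n$, write $h=h_0+h_1$ with $h_0\in V$ and $h_1\perp V$. We show that $\|h_1\|<\eta$. We may suppose $h_1\ne0$. Then $k<m$, so $w_{k+1}(\rho)$ is defined and is less than $\eta/(4\omega)$.

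From $f_i(\rho h)\le0$ we get $p_i(\rho h)\le|b_i|+L\rho$, so $h/\omega\in E(\rho)$ by (3). Also $-h_0/\omega\in E(\rho)$. By convexity and symmetry, $\pm h_1/(2\omega)\in E(\rho)$. Taking midpoints with points of $V\cap\mathbf B^m$, we see that $E(\rho)$ contains the ball of radius $\|h_1\|/(4\omega)$ in $V+\mathbb Rh_1$. Hence $\|h_1\|\le4\omega w_{k+1}(\rho)<\eta$.

Now $h':=h_0/\|h_0\|$ satisfies $\|h'-h\|\le2\eta$, and (7) follows from (6). ∎

We can now prove the main upper estimate.

**Theorem 9.** *Consider a system of class (M) or (P), with any reference point $\bar x\in\mathbb R^m$, and let $0<\varepsilon\le L$.*

*(i) If the system is consistent, there is $u$ with $\|u\|\le\varepsilon$ such that $f_u$ is $c$-stable for*

$$c=1536\,\frac n\varepsilon\log\frac{2ndL}\varepsilon .$$

*(ii) Let $c\ge3/L$. For all $u\in\varepsilon\mathbf B^m$ outside a set of relative volume at most*

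$$\frac{96\,mn\log(16d^2Lc)}{\varepsilon c},$$

*either $S_{f_u}=\emptyset$ or $f_u$ is $c$-stable. The first alternative does not occur if $\bar x\in S_f$.*

*Proof.* Passing from $f$ to $f_u$ replaces $\mathcal Ax$ by $\mathcal Ax+\langle u,x\rangle I$, or $a_i$ by $a_i+u$. Only the linear part changes, and it remains bounded by $2L$. For $0<\delta\le2L$, Proposition 8 therefore gives the hypothesis of Theorem 5, with

$$J\le2n\big(4\log(48d^2L/\delta)+2\big)+2\le8n\log(96d^2L/\delta).$$

Part (ii) follows by taking $\delta=6/c$.

For (i), put $\mu:=\log(2ndL/\varepsilon)\ge1$ and $\delta:=\varepsilon/(256n\mu)$. Then

$$\log\frac{96d^2L}\delta=\log(96\cdot256)+\log\mu+\log\frac{nd^2L}\varepsilon<15+\mu+2(\mu-1)\le16\mu .$$

Hence $2J\delta<\varepsilon$, and Theorem 5(i) applies. ∎

**Remark 10.** (a) The error bound is for the perturbed system. Its solutions satisfy $f(x)\le\varepsilon\|x-\bar x\|$, but they need not be close to $S_f$.

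(b) The proof for class (M) uses only two matrices at a time, $\mathcal Ah$ and $B$. It therefore extends to eigenvalues defined by a hyperbolic polynomial of degree $n$. Indeed, by the Helton–Vinnikov theorem in the form given in [12], for any two vectors $a,b$ there are symmetric matrices $A,B$ of order $n$ such that $sa+tb$ and $sA+tB$ have the same eigenvalues for all real $s,t$. In particular, Theorem 9 covers $k$ second-order cone constraints of arbitrary dimensions, with $n=2k$ and $d=1$.

### 4.2. Sharpness of the Estimates

Proposition 6 shows that the factor $n/\varepsilon$ is needed. We now show that the logarithm is needed as well, even if stability is not required and the reference point may be chosen freely in $S_f$.

**Theorem 11.** *There is an absolute constant $C$ with the following property. Let $n\ge C$ and $\kappa:=L/\varepsilon\ge n^C$.*

*(i) If $n\ge C\log\log\kappa$, there is a consistent system of class (M) such that*

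$$\tau_{\min}(f_u)\ge\frac{n\log\kappa}{C\varepsilon}\qquad\text{for all }\bar x\in S_f\text{ and }\|u\|\le\varepsilon .$$

*(ii) If $n\ge C(\log\log\kappa)^2$, there is a consistent system of $n$ linear inequalities, with rows of norm at most $L$, such that*

$$\tau_{\min}(f_u)\ge\frac{n\log\kappa}{C\varepsilon\log(n\log\kappa)}\qquad\text{for all }\bar x\in S_f\text{ and }\|u\|\le\varepsilon .$$

The plan is to encode a function like that of Proposition 6 with far fewer than $K$ constraints, using auxiliary variables. We must then ensure that perturbing those variables does not help.

For $K\ge64$, put

$$G(r):=2r\min\{r,2^K\}^{-1/K}\qquad(r\ge1).$$

Let $Q\ge K$. A *$(K,Q)$-model* is an affine symmetric-matrix-valued map $H(y)=H_0y-B$, with $\|H_0y\|\le Q\|y\|$ and with two distinguished coordinates $r,s$ of $y$, such that:

- **(a)** $H(y)\preceq0$ implies $r\ge1$, $\|y\|\le Qr$ and $s\le10^{1/K}G(r)$;
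- **(b)** for every $r\ge1$ there is a solution of $H(y)\preceq0$ with this $r$ and with $s\ge2^{-1/K}G(r)$;
- **(c)** there is a vector $e$ with $\|e\|\le Q$, $H_0e\preceq-I$, and $r$-coordinate at least $1$.

**Lemma 12.** *A $(K,Q)$-model of order $n_0$ yields a consistent system of class (M), of order $n_0+3$ and with $L=Q^6$, such that $\tau_{\min}(f_u)\ge K/106$ for every reference point in $S_f$ and every $\|u\|\le1$. The system is diagonal if the model is.*

*Proof.* Put $\psi(r):=4-2G(r)/r$. Then $\psi(1)=0$, $\psi(2^{K/2})>1$, and $\psi=2$ on $[2^K,\infty)$. On $[1,2^K]$, the derivative of $\psi$ with respect to $\log r$ lies between $1/K$ and $3/K$.

Define the linear function $\pi(y):=(4-3/K)r-2s$, whose norm is at most $5$. We have $G(r)\le2r$, $10^{1/K}-1\le5/(2K)$ and $1-2^{-1/K}\le3/(4K)$. Hence

$$\pi(y)\ge(\psi(r)-13/K)\,r\quad\text{whenever }H(y)\preceq0, \tag{8}$$

while the solutions in (b) satisfy $\pi(y)\le\psi(r)r$.

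The variable of our system is $X=(x,Y)$, where $x\in\mathbb R$ and $y=Q^2Y$. Set

$$v(x,y):=\max\{\lambda_{\max}(H(y)),\,x-r,\,-x-r\},\qquad f(X):=\max\{\pi(y),\,Q^3v(x,y)\}.$$

This is a block diagonal system of order $n_0+3$ whose linear part is bounded by $Q^6$. It is consistent: take $x=0$ and the solution in (b) with $r=1$.

Let $\bar X=(\bar x,\bar Y)\in S_f$ be the reference point, and let $\|u\|\le1$. Since $f$ is even in $x$, we may assume that the first coordinate of $u$ is $-\sigma$ with $\sigma\in[0,1]$. Define $R\in[1,2^{K/2}]$ by $\psi(R)=\sigma$. Then $\sigma\le3R/K$ and $2^{17}R\le2^K$.

By (8), the coordinate $r$ is at most $2^{13}$ at $\bar X$. So $|\bar x|\le2^{13}$ and, by (a), $\|\bar Y\|\le2^{13}/K$. Therefore

$$|\langle u,\bar X\rangle|\le2^{13}(\sigma+1/K)\le2^{15}R/K. \tag{9}$$

*Claim. Every $X\in S_{f_u}$ satisfies $|x|\le2^{16}R$.*

Suppose that $X\in S_{f_u}$ and $|x|>2^{16}R$. Put $\gamma:=[v(x,y)]_+$ and $y':=y+\gamma e$, and let $r'$ be the $r$-coordinate of $y'$. By (c), $H(y')\preceq0$ and $r'\ge|x|$. By (a), $\|Y\|\le(r'+\gamma)/K$. From $f_u(X)\le0$ and (9) we obtain

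$$f(X)\le\sigma r'+(2r'+\gamma)/K .$$

If $\gamma>0$, this gives $Q^3\gamma\le2r'+\gamma$. As $Q\ge K\ge64$, we have $(5Q+1)\gamma\le r'/K$ in all cases. Now (8) yields

$$(\psi(r')-13/K)\,r'\le\pi(y')\le f(X)+5Q\gamma\le(\sigma+3/K)\,r' .$$

Thus $\psi(r')\le\psi(R)+16/K$, which contradicts $r'>2^{16}R$. The claim follows.

Finally, let $X^*$ be given by $x=r=2^{17}R$ and the corresponding solution in (b). By the claim, $\operatorname{dist}(X^*,S_{f_u})\ge r/2$. By (a) and (9),

$$f_u(X^*)\le(\psi(r)-\sigma)r+2r/K\le53r/K .$$

Hence $\tau_{\min}(f_u)\ge K/106$. ∎

It remains to construct small models. We use the standard tree of geometric means [2]. For linear systems we use a hyperbolic variant of the folding construction of Ben-Tal and Nemirovski [3].

**Lemma 13.** *There is an absolute constant $C_0\ge1$ with the following property. Let $q,N$ be powers of two with $K:=qN\ge64$, and let $Q:=(K2^N)^{C_0}$. Then there are a $(K,Q)$-model of order at most $4(q+\log N)$ and a diagonal $(K,Q)$-model of order at most $16(q+\log N)\log K$.*

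*Proof.* Put $\Lambda:=2^N$ and $D:=\log K$. Both models begin with variables $r,z_1,\dots,z_q$ and the constraints

$$r\ge1,\qquad z_j\le\Lambda r,\qquad z_j\le r+\Lambda^j\qquad(j=1,\dots,q).$$

A *gate* takes two existing variables $\xi_0,\zeta_0$ and creates an output variable $\theta$. Combine $z_1,\dots,z_q$ by a complete binary tree of gates. Then, $\log N$ times, combine the latest variable with $r$. Call the final output $s$. There are $q-1+\log N$ gates, arranged in $D$ levels.

Suppose that $z_j=z_j^*:=\min\{\Lambda r,r+\Lambda^j\}$ and that each gate returns $\sqrt{\xi_0\zeta_0}$. We call the resulting values *exact*. They lie in $[r,\Lambda r]$, and the exact value of $s$ is

$$s^*=r\,\Pi(r)^{1/K},\qquad\Pi(r):=\prod_{j=1}^q\min\{\Lambda,\,1+\Lambda^j/r\}.$$

Let $\Lambda^{i-1}\le r\le\Lambda^i$ with $1\le i\le q$. The factors with $j>i$ equal $\Lambda$. The factor with $j=i$ lies in $[\Lambda^i/r,2\Lambda^i/r]$. The product of the others lies between $1$ and $\prod_{k\ge0}(1+2^{-k})<5$. Since $\Lambda^q=2^K$, we get $2^K/r\le\Pi(r)\le10\cdot2^K/r$. For $r\ge2^K$ we have $1\le\Pi(r)\le\Pi(2^K)\le10$. Thus

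$$G(r)\le s^*\le10^{1/K}G(r)\qquad(r\ge1). \tag{10}$$

*The matrix model.* At each gate impose

$$\begin{pmatrix}\xi_0&\theta\\ \theta&\zeta_0\end{pmatrix}\succeq0 .$$

This means $\xi_0,\zeta_0\ge0$ and $|\theta|\le\sqrt{\xi_0\zeta_0}$. So every variable is bounded in absolute value by its exact value, and the exact values are feasible. With (10), this gives (a) and (b).

For (c), assign $D+1$ to $r$, assign $D$ to each $z_j$, and assign $D-i$ to the outputs at level $i$. The order of the model is $1+2q+2(q-1+\log N)$.

*The diagonal model.* Put $k:=3D$ and $\lambda_i:=(2\Lambda)^{2^{-i-1}}$. Then $\lambda_1^4=2\Lambda$, $\lambda_{i+1}^2=\lambda_i$ and $\lambda_k^D\le2^{1/K}$. At each gate, introduce variables $\xi_i,\zeta_i\ge0$ for $i=1,\dots,k$ and impose

$$\zeta_i/\lambda_i\le\min\{\xi_{i-1},\zeta_{i-1}\},\qquad\lambda_i\xi_i+\zeta_i/\lambda_i\le\xi_{i-1}+\zeta_{i-1},\qquad0\le\theta\le\min\{\xi_k,\zeta_k\}.$$

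This takes $15D+3$ linear inequalities per gate, which gives the stated order.

To check (a), put $t:=\zeta_i/\lambda_i$. Then

$$\xi_i\zeta_i\le(\xi_{i-1}+\zeta_{i-1}-t)\,t\le\xi_{i-1}\zeta_{i-1}.$$

Hence $\theta\le\sqrt{\xi_0\zeta_0}$, and every output is at most its exact value. Also $\xi_i+\zeta_i\le\lambda_i(\xi_{i-1}+\zeta_{i-1})$, so all variables lie in $[0,4\Lambda^2r]$.

To check (b), take $z_j=z_j^*$ and use the rule

$$\xi_i:=\max\{\xi_{i-1},\zeta_{i-1}\}/\lambda_i,\qquad\zeta_i:=\lambda_i\min\{\xi_{i-1},\zeta_{i-1}\},\qquad\theta:=\min\{\xi_k,\zeta_k\}. \tag{11}$$

This rule is feasible and preserves the product $\xi_i\zeta_i$. If the inputs differ by a factor of at most $2\Lambda$, then, by induction on $i$, the numbers $\xi_i$ and $\zeta_i$ differ by a factor of at most $\lambda_i^2$. Thus $\theta\ge\sqrt{\xi_0\zeta_0}/\lambda_k$. By induction on the level, an output at level $l$ is at least $\lambda_k^{-l}\ge1/2$ times its exact value, which also preserves the assumption on the inputs. So $s\ge2^{-1/K}s^*$, and (10) gives (b).

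To check (c), apply (11) starting from $r=z_1=\dots=z_q=1$. All outputs then lie in $[1/2,1]$, and all variables lie in $[1/(4\Lambda),2\Lambda]$. This vector satisfies the constraints with their constant terms deleted. Each such constraint is either a sign constraint, or bounds a positive combination of variables by a combination of earlier variables with coefficients at least $1$.

Number the $M$ variables in order of creation, and multiply the $j$th by $4\Lambda(M+1-j)$. In a constraint of the second kind, every multiplier on the right exceeds every multiplier on the left by at least $4\Lambda$. So every homogeneous constraint now has slack at least $1$, and the resulting vector serves as $e$.

In both models, the number of variables, the coefficients of $H_0$, the entries of $e$, and the ratio $\|y\|/r$ on solutions are bounded by fixed powers of $K\Lambda$. The large numbers $\Lambda^j$ occur only as constant terms. Hence all the norm bounds hold for a suitable absolute constant $C_0$. ∎

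*Proof of Theorem 11.* Put $a:=1/(18C_0)$, and let $N$ be the power of two with $\frac a2\log\kappa<N\le a\log\kappa$. For $C$ large we have $N\ge64$ and $n\le\kappa^a$. If $q\le n$, then $K2^N=qN2^N\le\kappa^{3a}$, so $Q^6\le\kappa$.

For (i), let $q$ be the power of two in $(n/20,n/10]$. Since $\log N\le n/C$, we have $4(q+\log N)+3\le n$.

For (ii), put $\nu:=n/(40\log(nN))$. Since $\log N\le\sqrt{n/C}$, we have $\nu\ge\log N$ for $C$ large. Let $q$ be the power of two in $(\nu/2,\nu]$. Then $16(q+\log N)\log K+3\le\frac45n+3\le n$.

In each case apply Lemmas 13 and 12, repeat a scalar constraint to reach order $n$, and multiply $f$ by $\varepsilon$. The linear part is bounded by $\varepsilon Q^6\le L$. Every perturbation of norm at most $\varepsilon$, at any reference point in $S_f$, has modulus at least $qN/(106\varepsilon)$. This gives both estimates when $C$ is large. ∎

## 5. Conclusions

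The common linear perturbations that detect instability in [21] can also restore a stable global error bound. For linear matrix inequalities and convex polynomial systems, the modulus they achieve is controlled by the number of constraints, the degree, the size of the linear part and $\varepsilon$ alone. For matrix inequalities of order $n\ge C$ and reference points in the solution set, Theorems 9 and 11 show that the best achievable modulus is, in the worst case,

$$\Theta\Big(\frac n\varepsilon\log\frac L\varepsilon\Big)\qquad\text{whenever }\ n^C\le L/\varepsilon\le2^{2^{n/C}}.$$

We have not determined the exact order outside this range, or the optimal dependence on $d$. For linear systems, a factor $\log(n\log(L/\varepsilon))$ remains between the two estimates.
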